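# More samples can hurt: a phase diagram for spectral partitioning of time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind community detection from filtered white noise, where each signal lives on its own unobserved draw of a stochastic blockmodel. The standard method clusters the leading eigenvectors of the sample covariance. We show that additional samples can destroy its accuracy. For two communities, logarithmic degrees and a class of low-pass filters that includes diffusion, two explicit exponents decide whether the error rate vanishes with $m=n^s$ samples. For long diffusion on well-separated communities, the method first succeeds, then drops to chance level over a polynomially wide range of $m$, and then succeeds again. Other monotone filters produce arbitrarily many such reversals. The cause is rare nodes of low degree. Centering and normalizing each signal removes these failure windows.

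**Keywords:** graph signal processing, blind community detection, stochastic blockmodel, sample complexity, eigenvector localization

## 1. Introduction

The communities of a network can often be inferred from signals on its nodes when no edge is observed. Guarantees of this kind are available for filtered signals and time series on a fixed graph [3, 4, 5]. Schaub, Segarra and Wai [1] introduced a time-varying version, in which every signal is generated on a new graph from the same stochastic blockmodel (SBM). They proved that spectral clustering of the sample covariance is consistent as the number of samples $m$ tends to infinity. Their proof assumes $c_1>|c_2|$, where $c_1$ and $c_2$ are the covariances within and between blocks. Roddenberry et al. [2] showed, under a similar assumption, that $\widetilde\Omega((c_1-c_2)^{-2})$ samples suffice. They verified the assumption for adjacency polynomials with positive coefficients.

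These are sufficient conditions, and they suggest that each new graph can only help. However, each new graph is also a new chance to meet a poorly connected node, which retains its initial noise long after the community signal has decayed. This leads us to ask:

*Can the spectral method find the communities from a set of signals, and then lose them when given more signals from the same distribution?*

**Contributions and outline.** The answer is yes. We give matching conditions for success and failure at all polynomial sample sizes, leaving out only the boundary between them. For diffusion, we characterize when a failure window separates two successful ranges. Such a window exists for all long diffusion times whenever one observed graph would permit exact recovery. Along the way we prove the assumption $c_1>|c_2|$ for our filters and large $n$, and find the exponent of $c_1-c_2$. We also analyze a normalized method that removes the window.

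Several ingredients have precedents. For a single graph, Deng, Ling and Strohmer [6] control the third Laplacian eigenvalue by the minimum degree, and Proposition 1 extends their argument. Localization caused by atypical degrees or heavy tails is studied in [7, 8, 9]. The passage from extreme values to averages as more of a random medium is sampled is the theme of [10]. Normalizing samples is the idea of spherical PCA [11]. More data can also hurt in linear regression, for a different reason [12]. We know of no earlier result of this kind for blind community detection.

Section 2 sets up the problem and Section 3 contains the results and proofs. Section 4 evaluates the thresholds in an example, and Section 5 lists what remains open.

## 2. Problem Formulation

**Stochastic blockmodel.** Let $n$ be even, write $\tau:=\log n$, and let $\sigma\in\{\pm1\}^n$ label two blocks of equal size. Edges appear independently, with probability $\alpha\tau/n$ within blocks and $\beta\tau/n$ between them, where $\alpha>\beta>0$ are fixed. Put $\delta:=(\alpha+\beta)/2$. We write $A$ for the adjacency matrix, $d_i$ for the degrees, and $L=D-A$ for the Laplacian. We also set
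$$e=\mathbf 1/\sqrt n,\qquad u=\sigma/\sqrt n,\qquad \Pi=I-ee^\top,\qquad Q=\Pi-uu^\top .$$

**Graph filters.** Let $\phi$ be smooth on $[0,\delta]$, with $\phi(0)=0$ and $\phi'>0$. A filter $h$ with $h(0)=1$ has *profile* $\phi$ if, for some $\tau_n\sim\tau$, the function $f:=h^2$ satisfies
$$f(\lambda)=\exp\big(-\tau_n\phi(\lambda/\tau)\big)\ \text{ on }[0,\delta\tau],\qquad f(\lambda)\le f(\delta\tau)\ \text{ on }[\delta\tau,n].\tag{1}$$
The main example is diffusion, $h(L)=\exp(-tL/2)$ with $t>0$ fixed, for which $\phi(x)=tx$.

**Observation model.** As in [1], we observe
$$y^{(\ell)}=h(L^{(\ell)})\,w^{(\ell)},\qquad \ell=1,\dots,m.$$
The graphs are independent draws from the SBM. The entries of the $w^{(\ell)}$ are i.i.d. from a fixed bounded law with mean zero and variance one, independently of the graphs. The *error rate* of a partition is the fraction of misclassified nodes under the better of its two labelings. Chance level is $1/2$.

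> **Problem 1.** Let $m=\lceil n^s\rceil$ with $s>0$ fixed. For which $s$ does the spectral method of [1] have vanishing error rate as $n\to\infty$?

To describe the answer, let
$$J(x):=\delta-x+x\log(x/\delta),\qquad \psi:=\phi+J .$$
On $[0,\delta]$, the function $J$ decreases from $\delta$ to $0$, and a node has degree near $x\tau$ with probability about $n^{-J(x)}$. Let $x_s\in[0,\delta)$ solve $J(x_s)=1+s$, with $x_s:=0$ if $1+s\ge\delta$. Then $x_s\tau$ is roughly the smallest degree in all $m$ graphs. Define
$$\Psi:=\min_{[x_s,\delta]}\psi,\qquad \mathsf S(s):=\min\{\phi(\beta),\Psi\},\qquad \mathsf N(s):=s+\min\{\phi(x_s),\Psi-1\}.\tag{2}$$
We will see that the community signal in the sample covariance has size $n^{-\mathsf S}$. The noise contributed by the worst single sample has size $n^{-\mathsf N}$.

## 3. Algorithms and Theoretical Analysis

> **Algorithm 1** (from [1]). Form $\widehat C=\frac1m\sum_\ell y^{(\ell)}y^{(\ell)\top}$. Let $V\in\mathbb R^{n\times2}$ hold its top two eigenvectors. Return an optimal $2$-means partition of the rows of $V$.
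>
> **Algorithm 2** (normalized). Put $z^{(\ell)}=\Pi y^{(\ell)}$ and $\tilde z^{(\ell)}=z^{(\ell)}/\|z^{(\ell)}\|$, with $0/0=0$. Partition the nodes by the signs of the top eigenvector of $\frac1m\sum_\ell\tilde z^{(\ell)}\tilde z^{(\ell)\top}$.

We first count the slow modes of one graph (Proposition 1) and measure their overlap with $\sigma$ (Proposition 2). This determines the covariance of the samples that typically occur (Proposition 3). The phase diagram (Proposition 4) and its consequences then follow.

**Conventions and tools.** Throughout, $\varepsilon>0$ is a small constant, and $\varepsilon'$ denotes quantities that vanish when $n\to\infty$ and then $\varepsilon\to0$. We write $X\lesssim Y$ for $X\le n^{\varepsilon'}Y$. Constants $C$ may depend on $\varepsilon$, while constants $c>0$ do not. We take $n$ large, and "w.h.p." means with probability tending to one.

Fix $K$ much larger than $1+s+\delta+\phi(\delta)$. Let
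$$\bar A=\delta\tau\,ee^\top+(\delta-\beta)\tau\,uu^\top,\qquad W=A-\bar A .$$
The matrix $\bar A$ agrees with $\mathbb EA$ off the diagonal. By the Chernoff bound and [13, Theorem 5.2], the event
$$\mathcal G=\{\max_i d_i\le C\tau,\ \|W\|\le C\sqrt\tau\}$$
fails with probability $O(n^{-K})$. The Chernoff bound and Stirling's formula give, uniformly in $0\le x\le\delta$ and $0\le k\le\delta\tau$,
$$\mathbb P(d_i\le x\tau)\le2n^{-J(x)},\qquad \mathbb P(d_i=k)=n^{-J(k/\tau)+o(1)}.\tag{3}$$
The first bound persists if boundedly many potential edges at $i$ are ignored. Hence the set $U_x:=\{i:d_i\le x\tau\}$ satisfies, for each fixed $k$,
$$\mathbb E\big[|U_x|(|U_x|-1)\cdots(|U_x|-k+1)\big]\le(2n^{1-J(x)})^k.\tag{4}$$

For a deterministic $X\succeq0$ we have $\mathbb E(w^\top Xw)^2\le C(\operatorname{tr}X)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P(w^\top Xw\ge\tfrac12\operatorname{tr}X)\ge c.\tag{5}$$
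Finally, let $z_\ell\in\mathbb R^n$ be i.i.d. with $\|z_\ell\|^2\le\Lambda$ and second moment matrix $\Sigma$. By the matrix Bernstein inequality [14], with probability at least $1-1/n$,
$$\Big\|\frac1m\sum_\ell z_\ell z_\ell^\top-\Sigma\Big\|\le C\sqrt{\|\Sigma\|\Lambda\tau/m}+C\Lambda\tau/m.\tag{6}$$

For one sample, write $z=\Pi y$ and $F=\Pi f(L)=\mathbb E[zz^\top\mid L]$. Let $P_x$ be the spectral projector of $L$ on $\mathbf 1^\perp$ for the interval $[0,x\tau]$. It is convenient to move the constant mode away from zero by setting
$$\tilde L:=L+\delta\tau\,ee^\top=D-(\delta-\beta)\tau\,uu^\top-W .$$

**Proposition 1.** *Fix $0\le x<\bar x\le\delta$. On $\mathcal G$,*
$$\operatorname{rank}P_x\le|U_{\bar x}|+1_{\{\bar x>\beta\}},\qquad \operatorname{rank}P_{\bar x}\ge|U_x|,\qquad u^\top Fu\ge n^{-\phi(\beta)-o(1)}.$$

**Proof.** We have $\|(D-\delta\tau)u\|=\|We\|\le C\sqrt\tau$. It follows that
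$$|U_x|\le Cn/\tau,\qquad\|(L-\beta\tau)u\|\le C\sqrt\tau.\tag{7}$$
Thus half of the spectral mass of $u$ lies within $O(\sqrt\tau)$ of $\beta\tau$, which gives the third claim.

Obtain $D_+$ from $D$ by raising all diagonal entries below $\bar x\tau$ to $\bar x\tau$. We still have $\|(D_+-\delta\tau)u\|\le C\sqrt\tau$. Up to an error of norm $O(\sqrt\tau)$, the matrix $D_+-(\delta-\beta)\tau uu^\top-W$ is therefore the direct sum of $\beta\tau$ on $u$ and a matrix $\succeq\bar x\tau$ on $u^\perp$. Its principal submatrix on $B=U_{\bar x}^c$ is $\tilde L_{BB}$. Hence
$$\tilde L_{BB}\succeq\min(\bar x,\beta)\tau-C\sqrt\tau,\tag{8}$$
and at most one eigenvalue of $\tilde L_{BB}$ lies below $\bar x\tau-C\sqrt\tau$. Interlacing gives the first claim.

If $v$ is supported on $U_x$, then $(\Pi v)^\top L\Pi v=v^\top Lv\le(x\tau+C\sqrt\tau)\|v\|^2$, because $\bar A\succeq0$. By (7), $\|\Pi v\|^2\ge(1-C/\tau)\|v\|^2$. The min-max principle gives the second claim. ∎

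We next restrict attention to samples that can be expected among $m$ draws. Let $\mathcal E$ be the event that $\mathcal G$ and the following three conditions hold:

1. $|U_x|\le n^{(1-J(x))_++\varepsilon}$ for all $x\in\varepsilon\mathbb Z\cap[0,\delta]$.
2. $\|Pw\|^2\le C\tau\operatorname{rank}P$ for every eigenprojector $P$ of $L$ on $\mathbf 1^\perp$.
3. $U_{x_s-\varepsilon}=\emptyset$.

Conditions 1 and 2 fail with probability $O(n^{-K})$, by (4) and Hoeffding's inequality respectively. Condition 3 is vacuous if $x_s=0$, and otherwise fails with probability $o(n^{-s})$ by (3). Thus w.h.p. all $m$ samples satisfy $\mathcal E$.

The next result shows that modes slower than the community mode have only a small overlap with $\sigma$. On average, however, this overlap exceeds that of a random direction.

**Proposition 2.** *Fix $0<\bar x<\beta$ and let $\rho=\frac12\min\{1,J(\beta)\}$.*

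*(a) Fix $x<\bar x$. On $\mathcal G$, we have $\xi^\top P_x\xi\le n^{o(1)}|U_{\bar x}|$ for all $\xi$ with $\|\xi\|_\infty\le1$.*

*(b) Let $\chi\ge0$ be smooth and supported in $[\bar x-3\varepsilon,\bar x-2\varepsilon]\subset(x_s,\beta)$. Put $g(\lambda)=f(\lambda)\chi(\lambda/\tau)$. Then*
$$\frac1n\mathbb E\big[\sigma^\top g(L)\sigma-\operatorname{tr}g(L);\mathcal E\big]\ge\sum_{x_s\tau\le k\le\beta\tau}\Big(\frac{\chi(k/\tau)}C-o(1)\Big)f(k)\,\mathbb P(d_1=k)-n^{-\psi(\bar x)-\rho/2+\varepsilon'}.$$

**Proof.** We work on $\mathcal G$. Put $U=U_{\bar x}$ and $B=U^c$, and let $\zeta$ range over the complex disc $|\zeta|\le(\bar x-\varepsilon/2)\tau$. By (8), $R(\zeta)=(\tilde L_{BB}-\zeta)^{-1}$ is holomorphic there, with $\|R\|\le C/\tau$.

*Step 1: row sums of the resolvent.* With $G=(D_{BB}-\zeta)^{-1}$, expand
$$R_0:=((D-W)_{BB}-\zeta)^{-1}=\sum_{k\ge0}(GW_{BB})^kG.\tag{9}$$
The matrix $GW_{BB}$ has norm at most $C/\sqrt\tau$ and absolute row sums at most $C$. The terms with $k\le4\tau/\log\tau$ thus have row sums at most $C^k=n^{o(1)}$. The remaining terms have total norm at most $n^{-2+o(1)}$. So $R_0$ has absolute row sums at most $n^{o(1)}$.

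Call a matrix *flat* if all its entries are at most $n^{-1+o(1)}$ in modulus. With $E=(\delta-\beta)\tau u_Bu_B^\top$, we have
$$R=R_0+R_0(E+ERE)R_0,\qquad E+ERE=O(\tau)\,u_Bu_B^\top .$$
Hence $R-R_0$ is flat, and $R$ also has absolute row sums at most $n^{o(1)}$.

*Step 2: reduction to $U$.* Define
$$\Gamma(\zeta)=\tilde L_{UU}-\zeta-\tilde L_{UB}R\tilde L_{BU},\qquad q(\zeta)=\xi_U-\tilde L_{UB}R\,\xi_B .$$
The Schur complement formulas give
$$\xi^\top(\tilde L-\zeta)^{-1}\xi=\xi_B^\top R\xi_B+q^\top\Gamma^{-1}q,\qquad\operatorname{tr}(\tilde L-\zeta)^{-1}=\operatorname{tr}R-\operatorname{tr}(\Gamma^{-1}\Gamma').\tag{10}$$
Here $\|q\|_\infty\le n^{o(1)}$ by Step 1, and $\|\Gamma'\|\le C$. Moreover $-\operatorname{Im}\Gamma/\operatorname{Im}\zeta\succeq I$. So $\Gamma$ and all its principal submatrices have inverses of norm at most $1/|\operatorname{Im}\zeta|$.

We use the Helffer–Sjöstrand formula [15]. For $g\in C_c^3(\mathbb R)$ it provides a function $\omega$, supported on $\operatorname{supp}g+\mathrm i[-1,1]$, such that
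$$|\omega(\zeta)|\le C\|g\|_{C^3}|\operatorname{Im}\zeta|^2,\qquad\int\frac{\omega(\zeta)}{\lambda-\zeta}\,d^2\zeta=g(\lambda)\quad(\lambda\in\mathbb R).$$
Functions holomorphic near the support integrate to zero against $\omega$.

For (a), take $\varepsilon\le(\bar x-x)/2$. Choose $g\ge0$ equal to one on $[0,x\tau]$, supported in $[-1,x\tau+1]$, with bounded $C^3$ norm. Integrating the first identity in (10) against $\omega$ gives $\xi^\top g(\tilde L)\xi\le n^{o(1)}|U|$, which proves (a).

*Step 3: decoupling the nodes of $U$.* From now on $\xi=\sigma$ and $g$ is as in (b). Then $g(L)=g(\tilde L)$ and $\|g\|_{C^3}\lesssim n^{-\phi(\bar x)}$.

Let $r=\lfloor\rho\tau/\log\tau\rfloor$. Let $U^\times$ consist of the nodes of $U$ within graph distance $r+1$ of another node of $U$. We sum over paths and apply (3) to both endpoints, ignoring the path edges and the potential edge between the endpoints. This gives
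$$\mathbb E|U^\times|\le Cn(\alpha\tau)^{r+1}n^{-2J(\bar x)}\le n^{1-J(\bar x)-\rho+o(1)}.$$
Together with (4), it shows that $\Xi:=|U^\times|+n^{-\rho/2}|U|+|U|^2/n$ satisfies
$$\mathbb E\,\Xi\le n^{1-J(\bar x)-\rho/2+o(1)}.\tag{11}$$

In the terms $k<r$ of (9), replacing $W$ by $A$ changes the sum by a flat matrix, as one sees by telescoping. The terms $k\ge r$ have total norm at most $n^{-\rho/2+o(1)}$. Also, $\tilde L-L$ is flat. Hence $\Gamma$ is the sum of three matrices: one supported on pairs at distance at most $r+1$, one flat, and one of norm at most $n^{-\rho/2+o(1)}$.

Obtain $\Gamma_1$ from $\Gamma$ by deleting the off-diagonal entries outside $U^\times\times U^\times$. This block-diagonal projection leaves the first matrix unchanged and does not increase norms. Therefore $\|\Gamma-\Gamma_1\|\le n^{o(1)}(n^{-\rho/2}+|U|/n)$. We apply the resolvent identity and bound the block $U^\times$ separately. For $0<|\operatorname{Im}\zeta|\le1$ this yields
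$$\Big|q^\top\Gamma^{-1}q-\sum_{i\in U}\frac{q_i^2}{\Gamma_{ii}}\Big|+\Big|\operatorname{tr}(\Gamma^{-1}\Gamma')-\sum_{i\in U}\frac{\Gamma_{ii}'}{\Gamma_{ii}}\Big|\le\frac{n^{o(1)}\,\Xi}{|\operatorname{Im}\zeta|^2}.$$

Since $\|\tilde L_{iB}\|^2\le C\tau$, we have $\Gamma_{ii}=d_i-\zeta+O(1)$ and $\Gamma'_{ii}=-1+O(1/\tau)$. So $\Gamma_{ii}$ has at most one zero $\lambda_i$ in the disc. This zero is real and equals $d_i+O(1)$. It exists whenever $d_i$ is within $O(1)$ of $\operatorname{supp}g$. Integrating (10) against $\omega$ gives
$$\sigma^\top g(L)\sigma-\operatorname{tr}g(L)=\sum_{i}g(\lambda_i)\Big(\frac{q_i(\lambda_i)^2}{|\Gamma'_{ii}(\lambda_i)|}-1\Big)+O\big(n^{-\phi(\bar x)+\varepsilon'}\Xi\big),\tag{12}$$
where the sum runs over the $i\in U$ for which $\lambda_i$ exists.

*Step 4: a typical node of low degree.* Fix $i$ and condition on $d_i=k$, with $k$ within $O(1)$ of $\operatorname{supp}g$. All estimates below are uniform in $k$. Let $\partial i$ be the set of neighbors of $i$, and let $I_{\partial i}$ be the coordinate projector onto it. Each node belongs to $\partial i$ with probability at most $C\tau/n$.

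A superscript $\circ$ refers to the graph with the edges at $i$ deleted. This graph is independent of $\partial i$, and w.h.p. it satisfies $\mathcal G$ with a larger constant. Since $\mathbb E|U^\circ|\le1+2n^{1-J(\bar x)}$, w.h.p. $\partial i$ misses $U^\circ$. In that case $U=U^\circ$ and $\tilde L_{BB}=\tilde L^\circ_{BB}+I_{\partial i}$.

The event $\mathcal E$ also holds w.h.p. under the conditioning. For condition 3, use $k>x_s\tau$ and apply (3) to the other nodes in the deleted graph. For the other conditions, use $\mathbb P(d_i=k)\ge n^{-\delta-o(1)}$.

Put
$$b(\zeta):=(\beta\tau-\zeta)R^\circ\sigma_B-\sigma_B=R^\circ(\beta\tau-\tilde L^\circ_{BB})\sigma_B .$$
By (7), $\|(\beta\tau-\tilde L^\circ_{BB})\sigma_B\|\le C\sqrt{n\tau}+C\tau|U|^{1/2}\le C\sqrt{n\tau}$. So $\|b(\zeta)\|^2\le Cn/\tau$.

Let $b_j^*$ be the supremum of $|b_j|$ over $|\zeta|\le(\bar x-\varepsilon)\tau$. Cauchy's formula gives $\sum_j(b_j^*)^2\le Cn/\tau$. By independence, $\sum_{j\in\partial i}(b_j^*)^2=O_{\mathbb P}(1)$. Uniformly on this smaller disc, we obtain
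$$\|(R-R^\circ)\sigma_B\|=\|RI_{\partial i}R^\circ\sigma_B\|=O_{\mathbb P}(\tau^{-3/2}),\qquad\frac\tau n\mathbf 1^\top R^\circ\sigma_B=o(1).$$
Since $-\tilde L_{ij}=A_{ij}-\delta\tau/n$ for $j\neq i$, it follows that
$$q_i(\zeta)=\sigma_i+\frac{\sum_{j\in\partial i}\sigma_j}{\beta\tau-\zeta}+o_{\mathbb P}(1).$$
A fraction $\alpha/(\alpha+\beta)+o_{\mathbb P}(1)$ of the $k$ neighbors lies in the block of $i$. Thus, w.h.p.,
$$\sigma_iq_i(\lambda_i)=1+\frac{\alpha-\beta}{\alpha+\beta}\cdot\frac{k}{\beta\tau-k}+o(1)\ge1+C^{-1}.$$

The $i$th term of (12) is therefore w.h.p. at least $(C^{-1}\chi(k/\tau)-o(1))f(k)$. On $\mathcal G$ it is always at least $-Cf(k)$. Summing over $i$ and $k$ and using (11) proves (b). ∎

We can now describe the covariance of the samples that satisfy $\mathcal E$.

**Proposition 3.** *Let $s\ge0$.*

*(a) On $\mathcal E$, $\ \|z\|^2+\operatorname{tr}F\lesssim n^{-\phi(\beta)}+n^{s-\mathsf N}$.*

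*(b) $\mathbb E[zz^\top;\mathcal E]=\mu_2uu^\top+\mu Q$, with $\mu,\mu_2\lesssim n^{-\mathsf S}$.*

*(c) If $\mathsf S<\mathsf N$, then $\mu_2-\mu\gtrsim n^{-\mathsf S}$.*

**Proof.** Slice the spectrum into intervals of length $\varepsilon\tau$. Propositions 1 and 2(a) give, on $\mathcal E$,
$$\operatorname{tr}F\lesssim n^{-\phi(\beta)}+n^{1-\phi(\delta)}+\sum_xn^{-\phi(x)}|U_x|,\qquad u^\top Fu\lesssim n^{-\phi(\beta)}+\frac1n\sum_{x<\beta}n^{-\phi(x)}|U_x|.\tag{13}$$
Here $x$ runs over the points of $\varepsilon\mathbb Z\cap[0,\delta]$ above $x_s-\varepsilon$. By (2),
$$\min_{[x_s,\delta]}\big(\phi-(1-J)_+\big)=\mathsf N-s.\tag{14}$$
So condition 1 gives the bound on $\operatorname{tr}F$ in (a), and condition 2 gives $\|z\|^2\le C\tau\operatorname{tr}F$.

The model and $\mathcal E$ are invariant under permutations within blocks and under exchanging the blocks. As in [1, Proposition 2], this forces the form stated in (b). Only condition 2 involves $w$, so $\mathbb E[zz^\top;\mathcal E]=\mathbb E[F;\mathcal E]+O(n^{1-K})$. Taking expectations in (13) gives
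$$\mu\lesssim n^{-1-\phi(\beta)}+n^{-\Psi},\qquad\mu_2\lesssim n^{-\phi(\beta)}+n^{-\Psi}.$$
This proves (b). Since $\mu_2\gtrsim n^{-\phi(\beta)}$ by Proposition 1, it also proves (c) when $\phi(\beta)<\Psi$.

Suppose now that $\mathsf S=\Psi\le\phi(\beta)$. No point $x\ge\beta$ minimizes $\psi$ on $[x_s,\delta]$, because $\psi(x)>\phi(\beta)$ there. Nor does $x_s$. Indeed, if $x_s>0$ then $\psi(x_s)\ge1+\mathsf N>\Psi$, and if $x_s=0$ then $\psi'(0+)=-\infty$.

Choose a smooth $\chi$ with values in $[0,1]$, supported in $(x_s,\beta)$ and equal to one near all minimizers. The part of $F$ corresponding to $1-\chi$ is positive semidefinite. By slicing, its expected trace on $\mathcal E$ is $\lesssim n^{1-\Psi-c}$. Split $\chi$ into finitely many pieces to which Proposition 2(b) applies, and add the resulting bounds. We obtain
$$\mu_2-\mu\ge\sum_{x_s\tau\le k\le\beta\tau}\big(C^{-1}\chi(k/\tau)-o(1)\big)f(k)\,\mathbb P(d_1=k)-n^{-\Psi-c+\varepsilon'}.$$
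By (3), the weights $f(k)\mathbb P(d_1=k)$ add up to $n^{-\Psi+o(1)}$. Those with $\chi(k/\tau)\ne1$ add up to at most $n^{-\Psi-c}$. This proves (c). ∎

For large $s$ we have $x_s=0$ and $\mathsf S<\mathsf N$, and $\mathcal E$ fails with probability $O(n^{-K})$. The population covariance is then $ee^\top+\mu_2uu^\top+\mu Q$ up to $O(n^{1-K})$. In the notation of [1],
$$\tfrac n2(c_1+c_2)=1-o(1),\qquad\tfrac n2(c_1-c_2)=n^{-\min\{\phi(\beta),\,\min\psi\}+o(1)}.$$
So the assumption $c_1>|c_2|$ holds for every profile and all $\alpha>\beta$, once $n$ is large.

Our main result answers Problem 1.

**Proposition 4 (phase diagram).** *Let $m=\lceil n^s\rceil$ with $s>0$. The following statements about Algorithm 1 hold w.h.p.*

*(a) If $\mathsf S<\mathsf N$, the error rate is at most $n^{-\theta+o(1)}$, where $\theta=\min\{s,\mathsf N-\mathsf S\}$. In particular, recovery is exact if $\theta>1$.*

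*(b) If $\mathsf S>\mathsf N$, then $\|V^\top u\|^2\le n^{\mathsf N-\mathsf S+o(1)}$ and the error rate is at least $1/9$.*

*(c) If $\mathsf S>\mathsf N$ and $\phi(x_s)<\Psi-1$, then one returned cluster has at most $n^{1-c}$ nodes. The error rate therefore tends to $1/2$.*

**Proof.** For a nonempty proper node set $\mathcal C$, let $u_{\mathcal C}=\Pi\mathbf 1_{\mathcal C}/\|\Pi\mathbf 1_{\mathcal C}\|$. The $2$-means cost of $\mathcal C$ is $2-\|V^\top e\|^2-\|V^\top u_{\mathcal C}\|^2$. The algorithm thus returns a set $\widehat{\mathcal C}$ attaining
$$\kappa:=\max_{\mathcal C}\|V^\top u_{\mathcal C}\|^2 .$$

*(a)* Apply (6) to the vectors $z^{(\ell)}1_{\mathcal E}$. By Proposition 3, w.h.p.,
$$\|\Pi\widehat C\Pi-\mu_2uu^\top-\mu Q\|\lesssim n^{-\mathsf S-\theta/2}.$$

To restore the constant mode, let $\gamma=e^\top\widehat Ce=\frac1m\sum_\ell(e^\top w^{(\ell)})^2$, which tends to one in probability. Let $v=\Pi\widehat Ce=\frac1m\sum_\ell(e^\top w^{(\ell)})z^{(\ell)}$. Given the graphs, the summands of $v$ are independent, with mean $\Pi h(L)e=0$ and second moment at most $C\operatorname{tr}F$. Hence $\|v\|^2\lesssim n^{-\mathsf S-\theta}$ w.h.p. With $p=e+v/\gamma$,
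$$\widehat C=\gamma pp^\top+\Pi\widehat C\Pi-vv^\top/\gamma=\mu I+(\gamma-\mu)pp^\top+(\mu_2-\mu)uu^\top+O(n^{-\mathsf S-\theta/2+\varepsilon'}).$$
Both nonzero eigenvalues of the rank-two part are at least $(\mu_2-\mu)/2\gtrsim n^{-\mathsf S}$. The Davis–Kahan theorem [16] gives
$$\Delta:=\|VV^\top-ee^\top-uu^\top\|\lesssim n^{-\theta/2}.$$

By optimality, $\|(I-VV^\top)u_{\widehat{\mathcal C}}\|\le\|(I-VV^\top)u\|\le\Delta$. So $\|Qu_{\widehat{\mathcal C}}\|\le2\Delta$, and $u$ is within $2\Delta$ of a multiple of $u_{\widehat{\mathcal C}}$. Each misclassified node contributes at least $1/n$ to the squared distance. The error rate is therefore at most $4\Delta^2$.

*(b)* Markov's inequality and Proposition 3(b) give $u^\top\widehat Cu\lesssim n^{-\mathsf S}$ w.h.p. We claim that the second largest eigenvalue of $\widehat C$ satisfies, w.h.p.,
$$\hat\lambda_2\gtrsim n^{-\mathsf N}.\tag{15}$$

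Let $x$ attain the minimum in (14). Then $x<\delta$, because $\phi'(\delta)>0=J'(\delta)$. By (3), (4) and the Paley–Zygmund inequality,
$$\mathbb P\big(|U_{x+\varepsilon}|\ge\tfrac12\mathbb E|U_{x+\varepsilon}|\big)\ge n^{-(J(x+\varepsilon)-1)_+-o(1)}\gg1/m .$$
On this event $|U_{x+\varepsilon}|\gtrsim n^{(1-J(x))_+}$, since it is a positive integer. If $\mathcal G$ also holds, Proposition 1 gives $\operatorname{tr}F\gtrsim n^{s-\mathsf N}$. By (5), w.h.p. each half of the data contains a sample with $\|z\|^2\gtrsim n^{s-\mathsf N}$.

Choose the longest $z$ in each half, and let $\tilde z_1,\tilde z_2$ be their directions. These are independent, and their laws have the block symmetry. Hence $\mathbb E\langle Q\tilde z_1,Q\tilde z_2\rangle^2\le1/(n-2)$. Their components along $u$ vanish asymptotically, because every sample has $\langle u,z\rangle^2\le m\,u^\top\widehat Cu\lesssim n^{s-\mathsf S}$. The two samples are thus nearly orthogonal. This proves (15) for $\Pi\widehat C\Pi$, and interlacing transfers it to $\widehat C$. Consequently
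$$\|V^\top u\|^2\le u^\top\widehat Cu/\hat\lambda_2\lesssim n^{\mathsf N-\mathsf S}.$$

We turn to the clustering step. Every node set satisfies
$$\|V^\top\Pi\mathbf 1_{\mathcal C}\|\le\sqrt{\kappa|\mathcal C|}.\tag{16}$$
The range of $V$ contains a unit vector orthogonal to $\mathbf 1$. By (16), its $k$th largest positive entry is at most $\sqrt{\kappa/k}$, and the same holds for the moduli of its negative entries. Summing squares gives $\kappa\ge1/(2+2\tau)$. In particular, $\|V^\top u\|^2=o(\kappa)$.

Let $\eta$ be the error rate. Then $\widehat{\mathcal C}$ arises from a true block by adding one set and removing another, of total size $\eta n$. Also $\|\Pi\mathbf 1_{\widehat{\mathcal C}}\|^2\ge n(1/4-\eta^2)$. The triangle inequality and (16) give
$$\sqrt{\kappa n(1/4-\eta^2)}\le o(\sqrt{\kappa n})+\sqrt{2\kappa\eta n}.$$
Hence $\eta\ge\sqrt5/2-1-o(1)>1/9$.

*(c)* Here $s+\phi(x_s)=\mathsf N<\min\{\phi(\beta),\psi(x_s)\}$. So $x_s<\beta$ and $J(x_s)>s$. Fix $x_s<x<\bar x<\beta$ with $J(\bar x)>s$, and split each sample as $z=P_xz+z_+$.

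Slicing as in (13) gives $\|z_+\|^2\lesssim n^{s-\mathsf N-c}$ on $\mathcal E$, since $\min\{\phi(x),\Psi-1\}>\phi(x_s)$. Moreover, $\mathbb E[z_+z_+^\top;\mathcal E]$ has norm $\lesssim n^{-\mathsf S}$. By (6), the sample covariance of the $z_+$ has norm $\lesssim n^{-\mathsf N-c}$ w.h.p.

For the slow parts, we use Cauchy–Schwarz, Propositions 2(a) and 3(a), and Markov's inequality. W.h.p., for all $\xi$ with $\|\xi\|_\infty\le1$,
$$\frac1m\sum_\ell\langle\xi,P_x^{(\ell)}z^{(\ell)}\rangle^2\lesssim n^{-\mathsf N}\sum_\ell|U_{\bar x}^{(\ell)}|\lesssim n^{1-\mathsf N+s-J(\bar x)}.$$
Take $\xi=\Pi\mathbf 1_{\widehat{\mathcal C}}$. The two bounds yield $\hat\lambda_2\kappa\|\xi\|^2\le\xi^\top\widehat C\xi\lesssim n^{1-\mathsf N-c}$, so $\|\xi\|^2\lesssim n^{1-c}$ by (15). The smaller cluster has at most $2\|\xi\|^2$ nodes. ∎

Increasing $s$ reduces the weight $1/m$ of each sample, but it also lowers $x_s$ and so makes the worst sample larger. The second effect can win.

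**Proposition 5 (more samples can hurt).**

*(a) For diffusion, put $x^*=\delta\exp(-t)$ and $\psi^*=\delta-x^*$. Suppose that*
$$J(\beta)>1,\qquad J(x^*)>1,\qquad t\beta>\psi^*-1.\tag{17}$$
*Let $s_1$ be the smallest positive root of $s+tx_s=t\beta$. Let $s_2$ be the largest root of $s+tx_s=\min\{t\beta,\psi^*\}$. Then $s_1<s_2$, and the error rate of Algorithm 1 tends in probability to*
$$0\ \text{ for }0<s<s_1,\qquad\tfrac12\ \text{ for }s_1<s<s_2,\qquad0\ \text{ for }s>s_2 .$$
*If (17) fails, then $\mathsf N-\mathsf S$ never passes from positive to negative as $s$ grows.*

*(b) If $J(\beta)>1$, then for every $k$ there is a profile for which the limiting error rate alternates between $0$ and $1/2$ at least $k$ times as $s$ grows.*

**Proof.** (a) The function $\psi$ is strictly convex, with minimum $\psi^*$ at $x^*$. The quantity $s+tx_s$ equals $\psi(x_s)-1$ while $x_s>0$, and equals $s$ afterwards. It therefore decreases in $s$ while $x_s>x^*$, and then increases to infinity.

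If $J(x^*)\le1$, then $x_s<x^*$ for all $s>0$. In that case $\mathsf S$ is constant and $\mathsf N$ is increasing.

Let $J(x^*)>1$. For $s>0$, the minimizer $\max\{x_s,x^*\}$ that defines $\Psi$ has $J>1$. So $tx_s<\Psi-1$ and $\mathsf N=s+tx_s$. There are two ranges.

- While $x_s\ge x^*$, we have $\Psi=\mathsf N+1$, so $\mathsf N-\mathsf S$ has the sign of $\mathsf N-t\beta$. Here $\mathsf N$ falls from $tx_0$ to $\psi^*-1$.
- Afterwards, $\mathsf S=\min\{t\beta,\psi^*\}$ is constant and $\mathsf N$ increases.

A passage from positive to negative thus occurs exactly when $tx_0>t\beta>\psi^*-1$. Since $x_0>\beta$ means $J(\beta)>1$, this is (17). Parts (a) and (c) of Proposition 4 give the limits.

(b) Fix $0<x'<x''<\beta$ and a large $\nu$. On $[x',x'']$, prescribe
$$\psi(x)=\delta+1+\nu^{-2}\sin(\nu(x-x'')).$$
On this interval $\phi=\psi-J$ has positive derivative and takes values in $(0,\delta)$. Extend it to a profile with $\phi(\beta)=\delta$ and $\psi'>0$ on $[x'',\delta]$. This is possible because $\delta+J(\beta)>\psi(x'')$.

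For $x_s\in[x',x'']$ we then have $\mathsf S=\delta$ and $\phi(x_s)<\Psi-1$. Hence $\mathsf N-\mathsf S=\nu^{-2}\sin(\nu(x_s-x''))$, which changes sign as often as desired. ∎

If $J(\beta)>1$, then (17) holds for all large $t$. As $t\to\infty$, the window $(s_1,s_2)$ tends to $(J(\beta)-1,\delta)$. The inequality $J(\beta)>1$ is condition (A1) of [6], where it is derived from $\sqrt\alpha-\sqrt\beta>\sqrt2$. So the window appears in every model strictly above the exact recovery threshold for one observed graph.

The reversal can be complete. If (17) holds and $J(\beta)>2$, Proposition 4(a) gives exact recovery for $1<s<J(\beta)-1$ and for $s>\delta+1$. The chance-level window lies between these two ranges.

Normalization prevents any one sample from dominating the others.

**Proposition 6.** *Let $s_0=(\phi(\beta)-\mathsf N(0))_+$ and suppose that $s_0<1$. For every $s>s_0$, Algorithm 2 has error rate at most $n^{s_0-s+o(1)}$ w.h.p. For every $0<s<s_0$, Algorithm 1 has error rate at least $1/9$ w.h.p. The condition $s_0<1$ holds whenever $J(\beta)\ge1$, and $s_0=0$ for diffusion under (17).*

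**Proof.** By symmetry, $\mathbb E\tilde z\tilde z^\top=\tilde\mu_2uu^\top+\tilde\mu Q$ with $\tilde\mu\le1/(n-2)$. Proposition 3(a) with $s=0$ gives $\|z\|^2\lesssim n^{s_0-\phi(\beta)}$ w.h.p. By Proposition 1 and (5), $\langle u,z\rangle^2\gtrsim n^{-\phi(\beta)}$ with probability at least $c$. Hence $\tilde\mu_2\gtrsim n^{-s_0}$, and the eigengap is at least $\tilde\mu_2/2$.

Apply (6) with $\Lambda=1$, followed by the Davis–Kahan theorem. The top eigenvector is w.h.p. within squared distance $C\tau/(m\tilde\mu_2)$ of $\pm u$, and this bounds the error rate.

For $s<s_0$ we have $\mathsf N(s)\le s+\mathsf N(0)<\phi(\beta)$ and $\mathsf N(s)\le s+\Psi-1<\Psi$. So Proposition 4(b) applies.

If $J(\beta)\ge1$, then $x_0\ge\beta$, which gives $\mathsf N(0)>\phi(\beta)-1$. Under (17), $\mathsf N(0)=tx_0>t\beta$. ∎

## 4. Numerical Example

We evaluate (2) for the easiest synthetic model in [1], namely $\alpha=4$, $\beta=0.4$ and $\delta=2.2$. The numbers below come from the asymptotic formulas and are not simulations.

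The filter in [1] is $(I-L/(4.4\log n))^T$ with $T=5$. We run the same dynamics for $T=\lceil8\log n\rceil$ steps, so that $\phi(x)=-16\log(1-x/4.4)$.

This filter satisfies (1) for $\lambda\le3\delta\tau$. We have $\|L\|\le\max_id_i+\|W\|$ and $J(3\delta)>2.85$. By the upper Chernoff bound, w.h.p. no sampled graph has an eigenvalue above $3\delta\tau$ when $s<1.85$. Our results therefore apply in that range.

Here $\min\psi\approx2.14$, so $\mathsf S=\phi(\beta)\approx1.525$ for every $s$.

| Samples $m$ | $x_s$ | $\mathsf N$ | Limiting error, Algorithm 1 | Limiting error, Algorithm 2 |
|---|---|---|---|---|
| $n^{0.1}$ | 0.411 | 1.668 | $0$ | $0$ |
| $n$ | 0.040 | 1.146 | $1/2$ | $0$ |
| $n^{1.7}$ | 0 | 1.700 | $0$ | $0$ |

The failure window is approximately $n^{0.21}<m<n^{1.52}$. Given $n$ signals, Algorithm 1 is at chance level, yet it would succeed if all but the first $n^{0.1}$ of them were discarded.

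## 5. Discussion

When the graph changes with every observation, more data brings both more averaging and more extreme graphs. For strongly low-pass filters, the two exponents in (2) decide which effect dominates. Consistency as $m\to\infty$ is then compatible with long ranges of failure that follow a range of success. In the cases of Proposition 5 the information is still present in the data, and normalizing the signals recovers it.

Our analysis leaves out the boundary $\mathsf S=\mathsf N$ and filters of fixed order, such as the one simulated in [1]. The condition we give for exact recovery is only sufficient. We have also not shown that the error rate reaches $1/2$ in the part of the failure region outside Proposition 4(c). Finding the smallest sample exponent achievable by any method, and treating more than two blocks, remain open.
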